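# A Short Proof That the Motif Chain Mixes Rapidly

Claude

*Autonomous unpublished manuscript*

## Abstract

Peikert [Pei04] analyzed a Metropolis chain that samples motifs in $n$ sequences with $k$ offsets each. For scores in $[0,1]$ and a bias parameter $\lambda\ge1$, he bounded its mixing time by $2\lambda^2n^2(\ln\lambda+n\ln k+\ln(1/\epsilon))$. His proof rests on Sinclair's congestion theorem, and the textbook alternative rests on a comparison of spectral gaps.

We prove the same bound, with $\lambda$ in place of $\lambda^2$, from the definitions. The core of the argument is one application of the Cauchy–Schwarz inequality to a telescoping sum. No congestion count, eigenvalue or earlier mixing result is needed.

## 1 Introduction

### 1.1 Motif Finding

A *motif* is a short pattern that recurs, with small variations, in several DNA sequences. Such a pattern may mark the binding site of a shared transcription factor. To look for one, we choose a window in each of $n$ sequences and score how well the windows agree. If each window has $k$ possible offsets, the candidates form the set $\Omega=[k]^n$. As in [Pei04], the score is an arbitrary function $f:\Omega\to[0,1]$.

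### 1.2 The Markov Chain Monte Carlo Method

Since $\Omega$ is too large to enumerate, one explores it by a random walk that moves one window at a time and favors high scores. Sampling methods of this kind were brought to the problem by Lawrence *et al.* [LAB+93]. The walk studied here visits $x$, in the long run, with probability proportional to $\lambda^{f(x)}$. Its *mixing time* says how long that run must be. The main theorem of [Pei04], Proposition 2 there, shows that this time is polynomial whenever $\lambda\geq 1$ is.

### 1.3 Prior Work

Peikert joins every two states by a path that corrects the coordinates in order, and he bounds the load on each edge. He then invokes Sinclair's theorem [Sin92], which turns this load into a spectral gap and the gap into a mixing time.

The shortest earlier route that we know is the standard comparison argument [HS87, DSC96, LP17], recently restated for Metropolis chains in [Son26, Appendix A]. It has three stages:

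1. Find the spectral gap of the unbiased walk on $[k]^n$, by diagonalization or by the Efron–Stein inequality.
2. Transfer the gap to the biased chain by comparing Dirichlet forms and variances.
3. Convert the gap into a mixing time, using the spectral theorem and the chain's self-loops.

This route improves Peikert's bound by a factor of order $\lambda n$. The third stage can be replaced by the one-step variance estimates of Mihail [Mih89] and Fill [Fil91]. One can also compare one-step contraction constants directly, as Raginsky does [Rag16, Section 3.7]. These variants still need the first stage as a separate input.

### 1.4 Our Approach

We redraw the $n$ coordinates one at a time, in random order. This leads from a uniform state to an independent one. A path argument would ordinarily follow one fixed function along this route. We instead let the function *move through time*, by one step of the chain for each step of the path.

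The mean squared increment at each step is then bounded by twice the variance that the chain loses in the corresponding step. These losses telescope, and so the chain must lose a definite fraction of its variance every $n$ steps. This single calculation, display (5) below, does the work of the three stages. We never establish a gap for the unbiased walk, nor do we need a theorem that converts gaps into mixing times.

The ingredients have precedents. The path is Peikert's, with its order randomized. Cauchy–Schwarz along a path is the device of [DS91, Sin92]. Identity (3) is the law of total variance, used as in [Mih89, Fil91], and inequality (4) is the Holley–Stroock observation [HS87]. Montenegro [Mon06] also obtains path bounds without laziness or reversibility, through alternating paths and evolving sets. Measuring variance across a window of time is the idea behind space-time Poincaré inequalities [AAMN24, EL24], which are treated in discrete time in [Flo26]. Our contribution is to run the path and the chain on the same clock, which yields the short proof below.

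## 2 The Details

### 2.1 Background

Let $P$ be a transition matrix on $\Omega$ with stationary distribution $\pi$. It acts on functions by $Pg(x)=\sum_yP(x,y)g(y)$. The *variation distance* after $t$ steps from $x$ is

$$\Delta_x(t)=\frac12\sum_y|P^t(x,y)-\pi(y)|=\max_{A\subseteq\Omega}|P^t(x,A)-\pi(A)|.$$

The *mixing time* $\tau_x(\epsilon)$ is the least integer $t\ge0$ such that $\Delta_x(t')\le\epsilon$ for all $t'\ge t$.

### 2.2 The Chain

Fix $\lambda\ge1$ and put $w(x)=\lambda^{f(x)}$, so that $1\le w\le\lambda$. To *redraw* a coordinate is to replace it by a fresh uniform element of $[k]$. Let $K(x,y)$ be the probability that redrawing a uniformly chosen coordinate of $x$ produces $y$. The matrix $K$ is symmetric, and it describes a uniform choice among the $kn$ neighbors of [Pei04].

The chain $\mathbb C(\lambda)$ moves from $x$ as follows:

1. With probability $1/2$, do nothing.
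2. Otherwise, draw $y$ from $K(x,\cdot)$ and move there with probability $\min\{1,w(y)/w(x)\}$.

Let $P$ be its transition matrix. For $y\ne x$ we have $w(x)P(x,y)=\frac12K(x,y)\min\{w(x),w(y)\}$, which is symmetric in $x$ and $y$. Also $P(x,x)\ge1/2$. Hence, for all $x$ and $y$,

$$\sum_{z}w(z)P(z,y)=w(y),\tag{1}$$

$$w(x)P(x,y)\ge\tfrac12K(x,y).\tag{2}$$

By (1), the distribution $\pi$ proportional to $w$ is stationary. We will use nothing about the chain beyond (1), (2) and $1\le w\le\lambda$.

### 2.3 Bounding the Mixing Time

**Proposition 1.** *Let $\lambda\ge1$ and $f:[k]^n\to[0,1]$. For every state $x$ and every $0<\epsilon<1$, the chain $\mathbb C(\lambda)$ satisfies*

$$\tau_x(\epsilon)\le\lambda n^2\bigl(\ln\lambda+n\ln k+2\ln(1/\epsilon)\bigr).$$

*In particular, $\tau_x(\epsilon)\le2\lambda^2n^2(\ln\lambda+n\ln k+\ln(1/\epsilon))$.*

*Proof.* Let $X$ be uniform on $\Omega$, and let $X'$ be drawn from $K(X,\cdot)$. For $g:\Omega\to\mathbb R$, put

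$$S(g)=\mathbb E\bigl[w(X)g(X)^2\bigr].$$

Call $g$ *centered* if $\mathbb E[w(X)g(X)]=0$. By (1), if $g$ is centered then so is $Pg$.

We begin with two observations about $S$. First, $\sum_yP(x,y)(Pg(x)-g(y))^2=P(g^2)(x)-(Pg(x))^2$. Multiply by $w(x)$, average over $x$, and apply (1) and (2):

$$S(g)-S(Pg)=\frac1{k^n}\sum_{x,y}w(x)P(x,y)\bigl(Pg(x)-g(y)\bigr)^2\ge\frac12\,\mathbb E\bigl(Pg(X)-g(X')\bigr)^2.\tag{3}$$

In particular, applying $P$ never increases $S$. Second, if $g$ is centered and $c=\mathbb E\,g(X)$, then

$$S(g)\le S(g)+c^2\,\mathbb E\,w(X)=S(g-c)\le\lambda\operatorname{Var}g(X).\tag{4}$$

Now start from a uniform state $U_0$ and redraw its $n$ coordinates one by one, in an independent uniformly random order. Call the resulting states $U_1,\dots,U_n$. Given the order, every $U_i$ is uniform, and the $i$th coordinate in the order is uniform on $[n]$. So each pair $(U_{i-1},U_i)$ has the same law as $(X,X')$. Moreover, $U_n$ consists entirely of fresh draws, so it is independent of $U_0$.

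Let $g$ be centered and set $g_i=P^{n-i}g$, so that $g_{i-1}=Pg_i$. Then

$$\begin{aligned}
\frac{S(g_0)+S(g_n)}{\lambda}
&\le\mathbb E\bigl(g_0(U_0)-g_n(U_n)\bigr)^2\\
&\le n\sum_{i=1}^n\mathbb E\bigl(g_{i-1}(U_{i-1})-g_i(U_i)\bigr)^2\\
&\le2n\sum_{i=1}^n\bigl(S(g_i)-S(g_{i-1})\bigr)=2n\bigl(S(g_n)-S(g_0)\bigr).
\end{aligned}\tag{5}$$

The first line follows from (4), because the variances of independent variables add. The second is Cauchy–Schwarz, and the third is (3). With $\delta=1/(2\lambda n)$, this rearranges to

$$S(P^ng)\le\frac{1-\delta}{1+\delta}\,S(g)\le e^{-2\delta}S(g)=e^{-1/(\lambda n)}S(g).\tag{6}$$

Finally, fix $A\subseteq\Omega$ and take $g=\mathbf 1_A-\pi(A)$. This function is centered, and $S(g)=\pi(A)(1-\pi(A))\,\mathbb E\,w(X)\le\lambda/4$. Put

$$m=\bigl\lfloor\lambda n\ln(\lambda k^n/\epsilon^2)\bigr\rfloor.$$

For every $t\ge mn$, the bound $w\ge1$ and $m$ applications of (6) give

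$$\bigl(P^t(x,A)-\pi(A)\bigr)^2=\bigl(P^tg(x)\bigr)^2\le k^nS(P^tg)\le\frac{\lambda k^n}4\,e^{-m/(\lambda n)}\le\frac e4\,\epsilon^2<\epsilon^2.$$

The factor $e$ pays for rounding $m$ down. Thus $\tau_x(\epsilon)\le mn$, which is at most the stated bound. □

**Remark.** The further factor of $n$ gained by the comparison argument is also available here, at the price of one citation. The Efron–Stein inequality [ES81, Ste86] states that, when $X$ has independent coordinates,

$$\operatorname{Var}g(X)\le\sum_{i=1}^n\mathbb E\operatorname{Var}\bigl(g(X)\mid X_j,\ j\ne i\bigr).$$

Condition on the index $i$ that is redrawn to form $X'$, and on the other coordinates. Then $Pg(X)$ and $g(X')$ are independent, so their mean squared difference is at least the sum of their conditional variances. Averaging and applying Efron–Stein to both functions gives

$$\mathbb E\bigl(Pg(X)-g(X')\bigr)^2\ge\frac1n\bigl(\operatorname{Var}Pg(X)+\operatorname{Var}g(X)\bigr).$$

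By (3) and (4), inequality (6) therefore holds for centered $g$ with $P$ in place of $P^n$. The last paragraph of the proof then yields $\tau_x(\epsilon)\le\lambda n(\ln\lambda+n\ln k+2\ln(1/\epsilon))$. Proposition 1 does not depend on this remark.

### 2.4 Quality of the Output

Peikert combines his mixing bound with a condition under which $\pi$ gives substantial mass to nearly optimal states [Pei04, Proposition 3]. We include this application because its hypothesis needs a small repair. The argument is his.

Fix $0<\eta\le1$. For $j\geq1$, let $B_j$ be the set of states with $1-j\eta\le f(x)<1-(j-1)\eta$, and place any states of score $1$ in $B_1$. Let $B_r$ be the first nonempty band.

**Proposition 2.** *Suppose that $T\ge1$ and that $|B_{j+1}|\le T|B_j|$ for every $j\ge r$. If $\lambda=T^{1/\eta}$, then $\pi$ gives mass at least $\eta/(T+\eta)$ to the states whose scores are within $\eta$ of optimal.*

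*Proof.* All states in $B_r$ are within $\eta$ of optimal. For $j>r$, the total weight of $B_j$ satisfies

$$w(B_j)\le T^{j-r}|B_r|\cdot\lambda T^{-(j-1)}=T\cdot|B_r|\,\lambda^{1-r\eta}\le T\,w(B_r).$$

At most $\lceil1/\eta\rceil-1<1/\eta$ of these later bands are nonempty. Hence $\pi(B_r)\ge1/(1+T/\eta)$. □

When $T$ is polynomial in $n$ and $k$ and $\eta$ is constant, Proposition 1 shows that this chain also mixes in polynomial time.

In [Pei04] the growth condition is imposed only when $B_j$ is nonempty, and that is not enough. Take $\eta=1/4$ and $T=2$, give one state score $7/8$, and give all others score $0$. Every nonempty band is then followed by an empty one, so the weaker condition holds. Yet the only nearly optimal state has mass at most $16/k^n$, which is below the claimed $1/9$ once $k^n>144$. This does not affect the mixing theorem.

## 3 Further Work

The term $n\ln k$ enters only at the end of our proof, where one summand of $S$ is bounded by the whole sum. It would be interesting to find an equally short version of (5) for entropy, which might reduce this term.

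Our argument also sees the score only through the bounds $1\le w\le\lambda$, so it gives no polynomial bound when $\lambda$ is exponentially large. Progress there would have to use the structure of a particular score. The slow-mixing results of Woodard and Rosenthal [WR13] for a related motif sampler suggest that competing motifs are a real obstacle.
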